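# How many cells does it take to align many batches? Minimax rates for joint nonlinear integration and alignability testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-cell atlases are built by aligning many batches with nonlinear maps and no matched cells. We determine how accurately this can be done in a nonparametric model. There are $K$ batches of $n$ cells, observed in an embedding of fixed dimension $r\ge2$. Their densities are compactly supported and $\beta$-Hölder, and they agree after unknown $s$-Hölder bi-Lipschitz deformations, with $s>\beta+1$. Error is the average total variation distance between corrected batches. We prove that the minimax error has exact order
$$(Kn^2)^{-\beta/(4\beta+r+r/s)}+n^{-\gamma/(2\gamma+r)},\qquad \gamma=\min(s-1,\beta s),$$
uniformly in $K\ge2$. When $s-1/s>2\beta$, additional batches therefore improve the alignment polynomially, although each brings its own unknown deformation. The number of cells needed per batch falls as $K^{-1/2}$ until it reaches the number needed with a known reference distribution. For $K$ at most polynomial in $n$, testing alignability has the same rate up to a factor $n^{o(1)}$. In the same range, and for large enough Hölder balls, testing whether a fixed fraction between one half and one of the cells is alignable has the slower rate $n^{-\beta/(2\beta+r)+o(1)}$, whatever the number of batches. The optimal procedures use the smoothness parameters and are not computationally efficient.

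## Introduction

Data integration methods deform several single-cell datasets until their distributions overlap [2, 3]. Ma, Sun, Donoho and Zou [1] argued that a statistical test of alignability should come first. Their SMAI framework treats two datasets and similarity transformations, and its theory controls the type I error of a test that compares leading eigenvalues. They also proposed testing partial alignability. Among the directions they left open are nonlinear transformations and the simultaneous testing and alignment of many datasets.

These directions raise a basic question. Every new batch carries information about the shared cell population, but it also adds an unknown map, which is an infinite-dimensional nuisance parameter. It is not clear that the other batches in an atlas can help to align two given ones. Nor is it clear whether a preliminary test needs fewer cells than the alignment itself.

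The closest earlier work treats other regimes. Del Barrio et al. [4] formulated tests of a deformation model for a fixed number of distributions, with limit theorems on the line. Panaretos and Zemel [5] studied the registration of many warped point processes, also on the line. For curves that differ by a shift, Collier [6] found minimax testing rates up to logarithms, and Bigot and Gendre [7] found the rate for estimating the mean of many curves. Raman and Varshney [8] showed that pairwise image registration can have a suboptimal error exponent. Ingster [9] showed that densities can be compared more accurately than they can be estimated, and Gerber and Polyanskiy [10] found a trade-off governed by the product of two sample sizes. These last two works involve no unknown deformation, but their ideas underlie the term $Kn^2$ in our rate.

Here we find the minimax rate of joint nonlinear alignment in both $n$ and $K$, for Hölder densities and sufficiently smooth maps in dimension at least two. To our knowledge, no such rate was known. We also find the minimax exponents for testing full and partial alignability when $K$ is at most polynomial in $n$. The main new ingredient is an alignment criterion in which the largest noise term does not depend on the maps being fitted.

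## Results

### Overview

Batch $k$ consists of $n$ independent cells with density $p_k$ on $\mathbb R^r$. An integration method returns maps $g=(g_1,\dots,g_K)$. Writing $\#$ for push-forward, we measure its error by
$$\Lambda(g;p)=\frac1{K(K-1)}\sum_{k\ne l}\mathrm{TV}(g_k\#p_k,\ g_l\#p_l).$$
This is the fraction of the cell population left unmatched, averaged over pairs of batches. The batches are *alignable* if some admissible $g$ has zero error. The common density $g_k\#p_k$ is then called a *template*. In general, $\Delta(p)=\inf_g\Lambda(g;p)$ is the unalignable fraction.

Throughout, densities are $\beta$-Hölder and admissible maps are $s$-Hölder, with $s>\beta+1$. This restriction is natural: for noninteger $\beta$, any two positive $C^\beta$ densities on a closed ball are related by a $C^{\beta+1}$ diffeomorphism [14]. The precise assumptions and theorems are in Materials and Methods.

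### Additional batches improve the alignment

Theorem 1 shows that the minimax error has order
$$\varepsilon_{n,K}=(Kn^2)^{-\beta/(4\beta+r+r/s)}+n^{-\gamma/(2\gamma+r)},\qquad\gamma=\min(s-1,\beta s).\tag{1}$$
Equivalently, the number of cells per batch needed for error $\varepsilon$ is
$$n\asymp K^{-1/2}\,\varepsilon^{-2-(r+r/s)/(2\beta)}+\varepsilon^{-2-r/\gamma}.$$
The second term is unavoidable even when the template is known. For two batches, the first term is polynomially larger exactly when $s-1/s>2\beta$. In that range, a method that aligns each pair using only that pair is suboptimal as $K$ grows. For example, $r=2$, $\beta=1$ and $s=4$ give the following rates.

| Task | Minimax error |
|---|---|
| Estimating the density of one batch | $n^{-1/4}$ |
| Aligning two batches | $n^{-4/13}$ |
| Aligning $K\le n^{7/16}$ batches | $K^{-2/13}n^{-4/13}$ |
| Aligning $K\ge n^{7/16}$ batches | $n^{-3/8}$ |

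### Alignment does not require an accurate template

Whenever the first term of (1) dominates, it is at most $(Kn)^{-\beta/(2\beta+r)}$. This is the rate for estimating the template from $Kn$ perfectly aligned cells. When the first term dominates by a power of $n$, it is also smaller than this rate by a power of $n$. Fine features of the template can thus be too faint to estimate while still revealing, collectively, how the batches are displaced.

### Testing alignability is essentially as hard as aligning

Our algorithm supplies a test that detects $\Delta(p)\ge C\varepsilon_{n,K}$. It also gives an upper confidence bound for the error of any admissible maps, including maps fitted to the same data. Theorem 2 shows that no test has a better exponent when $K$ is at most polynomial in $n$.

### Partial alignability gains nothing in the exponent

In [1], the recommended null hypothesis is that a fixed proportion of the cells, between 50% and 70%, is alignable. We formalize this as $\Delta(p)\le\tau$. For $0<\tau<1/2$, polynomially many batches and a large enough Hölder ball, Theorem 3 gives the separation rate $n^{-\beta/(2\beta+r)+o(1)}$. Estimating each density separately is then essentially optimal. Neither more batches nor smoother maps improve the exponent.

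## Discussion

In this model, the benefit of joint integration is a factor $\sqrt K$ in the number of cells per batch, down to an explicit floor. Testing full alignability shares this benefit, while testing partial alignability does not.

The results have several limitations. First, we take the embedded coordinates as the data and do not model the high-dimensional noise treated in [1]. Second, the algorithm searches an exponentially large set and uses the parameters of the Hölder classes. Efficient and adaptive versions remain open. Third, $\Lambda$ measures mixing of populations. Whether well-mixed cells correspond biologically is a separate question of identifiability; see, for example, [18]. Finally, the testing bounds match up to $n^{o(1)}$, whereas the alignment bounds match up to constants.

## Materials and Methods

### Model and assumptions

For $t>0$, let $\|u\|_{C^t}$ be the maximum of the sup norms of the derivatives of $u$ of order at most $\lceil t\rceil-1$ and the Hölder constants, with exponent $t-\lceil t\rceil+1$, of the highest of these. For vectors and matrices we take the maximum over entries.

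**(A1)** $r\ge2$, $\beta>0$ and $s>\beta+1$.

**(A2)** All $Kn$ cells are independent. Each $p_k$ belongs to the class $\mathcal P$ of densities supported in the unit ball with $\|p_k\|_{C^\beta}\le M$. The constant $M$ is sufficiently large in terms of $r$ and $\beta$.

**(A3)** The admissible maps form the class $\mathcal G=\mathcal G(L)$, with $L\ge2$, of maps $g:\mathbb R^r\to\mathbb R^r$ satisfying
$$|g(0)|\le L,\qquad L^{-1}|x-y|\le|g(x)-g(y)|\le L|x-y|,\qquad\|Dg\|_{C^{s-1}}\le L.$$

These maps are diffeomorphisms, and they include the similarity transformations with scale in $[1/L,L]$ and shift at most $L$. Let $\mathcal A\subset\mathcal P^K$ be the set of alignable tuples. We write $\rho=r/s$ and $\varepsilon=\varepsilon_{n,K}$. Constants $c,C$ may depend on $(r,\beta,s,L,M)$, but never on $n$ or $K$.

### Joint alignment algorithm

For $K$-tuples of functions, put
$$\langle u,u'\rangle=\frac1K\sum_k\int u_ku_k',\qquad\|u\|^2=\langle u,u\rangle,\qquad\|u\|_\infty=\max_k\|u_k\|_\infty.$$
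For $g\in\mathcal G^K$ and a tuple of measures $\mu$, define
$$(\Pi_g\mu)_k=\frac1K\sum_lh_{kl}\#\mu_l,\qquad h_{kl}=g_k^{-1}\circ g_l.$$
Thus $\Pi_g$ pools the corrected batches and returns the pool to the original coordinates of each batch. We compare each batch with the pool in those coordinates, so that the batch's interaction with itself does not depend on $g$ to leading order.

Fix a Schwartz function $\Phi$ whose Fourier transform is real and even, equals 1 on $\{|\xi|\le1\}$, and vanishes on $\{|\xi|\ge2\}$. Let $S_t$ be convolution with $t^{-r}\Phi(\cdot/t)$.

1. **Split the cells.** Form empirical measures $\hat p=(\hat p_k)$ and $\hat p'=(\hat p_k')$ from two disjoint sets of $\lfloor n/2\rfloor$ cells in each batch.

2. **Choose scales.** Let $\delta_j=2^{-j}\varepsilon^{1/(s-1)}$, and let $J$ be the first index with $\delta_J^\beta\le\varepsilon$. Put $P_0=S_{\delta_0}$ and $P_j=S_{\delta_j}-S_{\delta_{j-1}}$ for $1\le j\le J$.

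3. **Round the maps at each scale.** Let $a=(1-\beta)/2$ if $\beta<1$, and $a=\beta/(2s-2)$ otherwise. Put
$$v_0=\delta_0^s,\qquad v_j=\varepsilon\,\delta_j^{1-\beta}2^{-a(J-j)}\quad(j\ge1),\qquad H_j=v_j^{-\rho}.$$
Let $\mathcal N_j\subset\mathcal G$ be a minimal $v_j$-net in the sup norm on the ball of radius $4L^2$. Let $g^{(j)}\in\mathcal N_j^K$ be a fixed rounding of $g$ to this net.

4. **Construct the statistic.** With $\lambda_j=H_j/n$, define
$$T_j(g)=\langle P_j(I-\Pi_g)\hat p,\ P_j(I-\Pi_g)\hat p'\rangle,$$
$$Q_j(g)=\sqrt{\lambda_j}\,\|P_j\Pi_g(\hat p-\hat p')\|+\lambda_j\big(1+\|P_j\Pi_g\hat p\|_\infty+\|P_j\Pi_g\hat p'\|_\infty\big),$$
$$V(g)=\sum_{j=0}^J\big[T_j(g^{(j)})+C_1Q_j(g^{(j)})\big],$$
where $C_1$ is the constant in Lemma 3. The penalty $Q_j$ guards against maps that pile cells from different batches on top of each other.

5. **Align.** Return a minimizer $\hat g$ of $V$ over $\mathcal G^K$. One exists because $V$ depends on $g$ only through finitely many possible roundings.

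### Theoretical guarantee for alignment

**Theorem 1.** *Assume (A1)–(A3). There are $c,C,n_0$ such that, for all $n\ge n_0$ and $K\ge2$,*
$$c\,\varepsilon_{n,K}\le\inf_{\tilde g}\sup_{p\in\mathcal A}\mathbb E\,\Lambda(\tilde g;p)\le\sup_{p\in\mathcal A}\mathbb E\,\Lambda(\hat g;p)\le C\varepsilon_{n,K},$$
*where the infimum is over all $\mathcal G^K$-valued estimators. The lower bound $c\,n^{-\gamma/(2\gamma+r)}$ holds even if the estimator is given a template.*

### Theoretical guarantees for testing

The *risk* of a test is the sum of its largest type I error and its largest type II error.

**Theorem 2.** *Assume (A1)–(A3).*

*(i) For each $\alpha\in(0,1)$ there are $C_\alpha,C_\alpha',n_\alpha$ such that the following hold for $n\ge n_\alpha$ and $K\ge2$. For every $p\in\mathcal P^K$, with probability at least $1-\alpha$,*
$$\Lambda(g;p)^2\le CV(g)+C_\alpha\varepsilon_{n,K}^2\quad\text{for all }g\in\mathcal G^K.$$
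*The test that rejects when $V(\hat g)>C_\alpha\varepsilon_{n,K}^2$ has risk at most $\alpha$ for $p\in\mathcal A$ against $\Delta(p)\ge C_\alpha'\varepsilon_{n,K}$.*

*(ii) Fix $\eta,A>0$, and let $n\to\infty$ with $2\le K\le n^A$. Every test of $p\in\mathcal A$ against $\Delta(p)\ge n^{-\eta}\varepsilon_{n,K}$ has risk at least $1-o(1)$.*

**Theorem 3.** *Assume (A1)–(A3). Fix $\tau\in(0,1/2)$, and let $M$ be sufficiently large in terms of $(\tau,L,r,\beta,s)$. Consider testing $\Delta(p)\le\tau$ against $\Delta(p)\ge\tau+\epsilon$.*

*(i) For every $K\ge2$ and $\alpha\in(0,1)$, risk at most $\alpha$ is attainable when $\epsilon=C_\alpha n^{-\beta/(2\beta+r)}$.*

*(ii) Fix $\eta,A>0$, and let $n\to\infty$ with $2\le K\le n^A$. If $\epsilon=n^{-\beta/(2\beta+r)-\eta}$, every test has risk at least $1-o(1)$.*

The proofs are in the Supplementary Notes.

## A. Supplementary Notes

### A.1 Preliminaries

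We assume throughout that $n$ is large, so that $\varepsilon$ is small uniformly in $K$. We use the following standard facts.

- Inverses of maps in $\mathcal G(L)$, and the compositions $h_{kl}$, lie in $\mathcal G(L')$ for a constant $L'$.
- Push-forward by $h\in\mathcal G(L')$ is given by $h\#u=(u\circ h^{-1})|\det Dh^{-1}|$. It preserves the $L^1$ norm and is bounded on $L^2$, $L^\infty$ and $C^t$ for $t\le s-1$.
- On a fixed ball, $\mathcal G(L)$ and $\mathcal G(L')$ have sup-norm $v$-nets of log-cardinality at most $Cv^{-\rho}$ [16, Theorem 2.7.1].
- If $u$ is supported in a fixed ball, then $\|u-S_\delta u\|_2\le C\delta^t\|u\|_{C^t}$. This follows from Taylor's formula and the vanishing moments of $\Phi$.

The first lemma controls the effect of rounding a map. Its proof uses the paraproduct idea of Bony [15].

**Lemma 1.** *Let $h,h'\in\mathcal G(L')$ satisfy $|h-h'|\le v\le c$ on the ball of radius 2. Let $u$ be supported in the unit ball with $\|u\|_{C^\beta}\le M$, and put $D=h'\#u-h\#u$. Then*
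$$\|D\|_\infty\le Cv^{\gamma/s},\qquad\|P_0D\|_2\le Cv/\delta_0,\qquad\|P_jD\|_2\le C(\delta_j^{\beta-1}v+\delta_j^{s-1})\quad(j\ge1).$$

*Proof.* Take a smooth cutoff $\chi$, equal to 1 on the unit ball and supported in the ball of radius 2. Put $\omega=(\chi(h'-h))\circ h^{-1}$. Then $\|\omega\|_\infty\le v$ and $\|\omega\|_{C^s}\le C$. By interpolation, $\|D\omega\|_\infty\le Cv^{1-1/s}$, which is small.

For $0\le t\le1$, define
$$u_t=(\mathrm{id}+t\omega)\#(h\#u),\qquad\omega_t=\omega\circ(\mathrm{id}+t\omega)^{-1}.$$
Then $D=u_1-u_0$. The push-forward formula gives $\|D\|_\infty\le C(v^{\min(\beta,1)}+v^{1-1/s})$, which is the first claim.

The functions $u_t$ and $\omega_t$ are supported in a fixed ball, with $\|u_t\|_{C^\beta}\le C$, $\|\omega_t\|_{C^s}\le C$ and $\|\omega_t\|_\infty\le v$. In the sense of distributions, $D=-\int_0^1\operatorname{div}(u_t\omega_t)\,dt$. Since $P_j$ retains only frequencies at most $2/\delta_j$,
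$$\|P_jD\|_2\le C\delta_j^{-1}\sup_t\|P_j(u_t\omega_t)\|_2.$$
This gives the claim for $j=0$.

For $j\ge1$, let $S=S_{10\delta_j}$. The product $(Su_t)(S\omega_t)$ has frequencies below $1/(2\delta_j)$, so $P_j$ annihilates it. The remainder is $(u_t-Su_t)\omega_t+(Su_t)(\omega_t-S\omega_t)$, whose $L^2$ norm is at most $C(\delta_j^\beta v+\delta_j^s)$. ∎

### A.2 Proof of the upper bounds

Put $N_j=\delta_j^{-r}$.

**Lemma 2.** *We have $\sum_jH_j/n\le C\varepsilon^2$ and $\sum_j\sqrt{N_jH_j/K}\,/n\le C\varepsilon^2$.*

*Proof.* Let $\delta=\varepsilon^{1/\beta}$, so that $\delta\asymp\delta_J$. By (1),
$$Kn^2\varepsilon^4\ge\delta^{-r-\rho},\qquad n\varepsilon^2\ge\varepsilon^{-r/\gamma}=\max(\delta_0^{-r},\delta^{-\rho}).$$
The terms with $j=0$ satisfy both bounds because $H_0=N_0=\delta_0^{-r}$.

For $j\ge1$, we have $v_j\asymp\delta\,2^{(J-j)(1-\beta-a)}$. Hence
$$N_jH_j\asymp\delta^{-r-\rho}\,2^{-(J-j)\rho(s+1-\beta-a)}.$$
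This decays geometrically in $J-j$, which gives the second bound.

If $\beta<1$, then $1-\beta-a>0$ and $\sum_{j\ge1}H_j\le C\delta^{-\rho}$. If $\beta\ge1$, then $v_j\ge c\,\varepsilon^{1+a/\beta}$ with $1+a/\beta<s/(s-1)$. Since $J\le C\log(1/\varepsilon)$, it follows that $\sum_jH_j\le C\delta_0^{-r}$. Both cases give the first bound. ∎

Write $e=\hat p-p$ and $e'=\hat p'-p$, and define
$$D_j(g)=\|P_j(I-\Pi_g)p\|,\qquad Z_j=\langle P_je,P_je'\rangle,\qquad Z=\sum_jZ_j.$$
The variable $Z$ does not depend on $g$, so it will need no union bound.

**Lemma 3.** *There is a constant $C_1$ such that, for every $p\in\mathcal P^K$, an event $E$ of probability at least $1-C\varepsilon^2$ satisfies*
$$|T_j(g)-D_j(g)^2-Z_j|\le\tfrac12D_j(g)^2+C_1Q_j(g)\quad\text{for all }j\le J,\ g\in\mathcal N_j^K.$$

*Proof.* Fix $j$ and $g$, and drop them from the notation. Put $U=P\Pi e$ and $U'=P\Pi e'$. The adjoint of $\Pi$ is $(\Pi^*\phi)_l=K^{-1}\sum_k\phi_k\circ h_{kl}$. The operators $P$, $\Pi$ and $\Pi^*$ are uniformly bounded in both $\|\cdot\|$ and $\|\cdot\|_\infty$.

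Let $\phi_0=(I-\Pi^*)P^2(I-\Pi)p$, so that $\|\phi_0\|\le CD$ and $\|\phi_0\|_\infty\le C$. Expanding $T$ gives
$$T-D^2-Z_j=\langle\phi_0,e\rangle+\langle\phi_0,e'\rangle-\langle PU,e'\rangle-\langle PU',e\rangle+\langle\Pi^*PU,e'\rangle.\tag{2}$$

For fixed $\phi$, the variable $\langle\phi,e\rangle$ is an average of $K\lfloor n/2\rfloor$ independent centered terms, and its variance is at most $C\|\phi\|^2/(Kn)$. For any constant $C_0$, Bernstein's inequality therefore gives
$$|\langle\phi,e\rangle|\le C\big(\sqrt\lambda\,\|\phi\|+\lambda\|\phi\|_\infty\big)$$
with probability at least $1-2\exp(-C_0KH_j)$, where $C$ depends on $C_0$.

Apply this to the five terms in (2). For each of the last three, first condition on the other half of the sample. We obtain
$$|T-D^2-Z_j|\le C\sqrt\lambda\,(D+\|U\|+\|U'\|)+C\lambda(1+\|U\|_\infty+\|U'\|_\infty).\tag{3}$$
The last term of (2) equals $\langle U,U'\rangle$. On the same event, therefore,
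$$\|U\|^2+\|U'\|^2=\|U-U'\|^2+2\langle U,U'\rangle\le\|U-U'\|^2+C\sqrt\lambda\,\|U\|+C\lambda\|U\|_\infty.$$
It follows that
$$\|U\|+\|U'\|\le C\|U-U'\|+C\sqrt{\lambda(1+\|U\|_\infty)}.$$
Now $U-U'=P\Pi(\hat p-\hat p')$ and $\|U\|_\infty\le\|P\Pi\hat p\|_\infty+C$, and likewise for $U'$. Substituting into (3) and using $C\sqrt\lambda D\le D^2/2+C'\lambda$ proves the inequality for this $j$ and $g$.

Finally, $\log|\mathcal N_j^K|\le CKH_j$. For large $C_0$, the total failure probability is at most $10\sum_j\exp(-KH_j)$. This is at most $C\varepsilon^2$, because $H_j\ge c\,\varepsilon^{-c}$ and $J\le C\log(1/\varepsilon)$. ∎

**Lemma 4.** *For every $p\in\mathcal P^K$ and every nonrandom $g\in\mathcal G^K$,*
$$\mathbb E|Z|\le C\varepsilon^2,\qquad\mathbb E\sum_jQ_j(g^{(j)})\le C\varepsilon^2.$$

*Proof.* The kernels of $P_j$ and $P_j^2$ have squared $L^2$ norm at most $CN_j$. By independence and the boundedness of the densities, for any fixed maps,
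$$\mathbb EZ_j^2\le\frac{CN_j}{Kn^2},\qquad\mathbb E\|P_j\Pi(\hat p-\hat p')\|^2\le\frac{CN_j}{Kn}.$$
Lemma 2 now controls $Z$ and the first term of $Q_j$.

For the sup norms, place the corrected cells of one half-sample on a grid of side $\delta_j$. They can occupy at most $CN_j$ cubes. Each cube count is a sum of independent Bernoulli variables, with total mean at most $CKn/N_j$. Exponential moments show that the largest count has expectation at most $C(Kn/N_j+\log N_j)$.

The maps are bi-Lipschitz, and the kernel of $P_j$ is bounded by $CN_j(1+|x|/\delta_j)^{-r-1}$. Hence $\|P_j\Pi\hat p\|_\infty$ is at most $CN_j/(Kn)$ times the largest count. The remaining terms therefore have total expectation at most
$$C\sum_j\Big(\frac{H_j}n+\frac{N_jH_j\log N_j}{Kn^2}\Big)\le C\big(\varepsilon^2+\varepsilon^4\log(1/\varepsilon)\big)\le C\varepsilon^2.\qquad∎$$

**Upper bounds in Theorems 1 and 2.** Replacing $g$ by $g^{(j)}$ moves each $h_{kl}$ by at most $2Lv_j$ on the ball of radius 2. Lemma 1 gives
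$$|D_j(g)-D_j(g^{(j)})|\le C\varepsilon\big(2^{-a(J-j)}+2^{-j(s-1)}\big).\tag{4}$$
The squares of these errors sum to at most $C\varepsilon^2$.

Each component of $(I-\Pi_g)p$ has bounded support and bounded $C^\beta$ norm. Each frequency is retained by at most three of the $P_j$. By the triangle inequality and the invariance of the $L^1$ norm,
$$\Lambda(g;p)^2\le\Big(\frac1K\sum_k\|p_k-(\Pi_gp)_k\|_1\Big)^2\le C\|(I-\Pi_g)p\|^2\le C\sum_jD_j(g)^2+C\varepsilon^2.$$
Combining this with (4) and Lemma 3, on $E$ we have
$$\Lambda(g;p)^2\le C\big(V(g)-Z+\varepsilon^2\big)\quad\text{for all }g\in\mathcal G^K.\tag{5}$$

If $g^*$ aligns $p$ exactly, then every $D_j(g^*)$ is zero. On $E$, (4) and Lemma 3 then give
$$V(\hat g)-Z\le V(g^*)-Z\le C\varepsilon^2+2C_1\sum_jQ_j(g^{*(j)}).\tag{6}$$
By (5), (6), Lemma 4 and the bound $\Lambda\le1$, we obtain $\mathbb E\Lambda(\hat g;p)^2\le C\varepsilon^2$. This proves the upper bound in Theorem 1.

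Markov's inequality for $|Z|$ in (5) gives the confidence bound in Theorem 2(i). Markov's inequality in (6) bounds the type I error. If $\Delta(p)\ge C_\alpha'\varepsilon$ with $C_\alpha'$ large, the confidence bound forces $V(\hat g)>C_\alpha\varepsilon^2$, which bounds the type II error. ∎

**Theorem 3(i).** Standard kernel estimators satisfy $\mathbb E\|\tilde p_k-p_k\|_1\le Cn^{-\beta/(2\beta+r)}$. Define $\Delta(\tilde p)$ using half the $L^1$ distance. By invariance of that distance,
$$|\Delta(\tilde p)-\Delta(p)|\le\frac1K\sum_k\|\tilde p_k-p_k\|_1.$$
Reject when $\Delta(\tilde p)>\tau+\epsilon/2$, and apply Markov's inequality. ∎

### A.3 A family of nearly indistinguishable batches

Fix a smooth density $f_0$, supported in the unit ball and equal to a constant $c_0>0$ on some cube. The condition on $M$ in (A2) is $M\ge\|f_0\|_{C^\beta}+1$. Put
$$\varepsilon_1=\max\big\{(Kn^2)^{-\beta/(4\beta+r+\rho)},\ n^{-\beta/(2\beta+\rho)}\big\},\qquad\varepsilon_2=n^{-(s-1)/(2s-2+r)}.$$
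Since $\varepsilon\le2\max(\varepsilon_1,\varepsilon_2)$, it suffices to prove the lower bounds in Theorems 1 and 2 for each of these rates.

Let $\delta>0$ and $w\ge1$ satisfy $w\delta\to0$. Put $\theta=c_1\delta^\beta$ and $\ell=C_2(w\delta)^{1/s}$, with $c_1$ small and $C_2$ large. Inside the cube where $f_0=c_0$, pack order $\ell^{-r}$ disjoint cubes of side $\ell$, called *regions*.

Let $\mathcal B=[-w,2w]\times[0,1]^{r-1}$. In the central cube of side $\ell/2$ of each region, pack $m\asymp\ell^r/(w\delta^r)$ disjoint *boxes* $x_b+\delta\mathcal B$. Write $i(b)$ for the region containing box $b$. For a function $\phi$ supported in $\mathcal B$, write $\phi_b(x)=\phi((x-x_b)/\delta)$.

We use smooth functions $\psi^z$ supported in $\mathcal B$, with integral zero, $|\psi^z|\le1$, and derivatives of each order bounded uniformly. Given independent uniform signs $\sigma_b$ and labels $z_{ki}$, set
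$$p_k=f_0+\theta\sum_b\sigma_b\,\psi_b^{z_{k,i(b)}}.\tag{7}$$
These densities belong to $\mathcal P$ when $c_1$ is small. All batches share the same signs.

*If every $\psi^z$ used in (7) is a translate of $\psi^0$ along the first axis, then $p\in\mathcal A$.* To see this, choose a smooth divergence-free field $W$, supported inside the centered unit cube and equal to the first coordinate vector $\mathbf e_1$ on the central cube of side $1/2$. An example is $W=(\partial_2(x_2\chi),-\partial_1(x_2\chi),0,\dots,0)$ for a cutoff $\chi$.

In a region with center $x_i$, run the flow of $W((x-x_i)/\ell)$ for the required time $t$, where $|t|\le3w\delta$. The flow preserves volume, preserves $f_0$, and translates each bump within its box. It differs from the identity by at most $C|t|\ell^{-s}$ in $C^s$. For large $C_2$, the resulting map and its inverse lie in $\mathcal G(2)$. The template is $f_0+\theta\sum_b\sigma_b\psi_b^0$.

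The next lemma bounds the information about one label. It is a second-moment calculation of the kind used in [9, 10].

**Lemma 5.** *Fix a batch $k$, a region $i$, all other labels, and all signs outside region $i$. In (7), replace $\psi^{z_{ki}}$ by a complex function $\phi$ supported in $\mathcal B$, with $\int\phi=0$ and $|\phi|\le C_3$. Let $\mathbb P_\phi$ be the resulting complex measure for all the data, averaged over the remaining signs, and let $\mathbb P_0$ correspond to $\phi=0$. If*
$$\mathcal I:=w^{1+\rho}\min\big(n\theta^2\delta^\rho,\ Kn^2\theta^4\delta^{r+\rho}\big)\le1,$$
*then $\int|d\mathbb P_\phi/d\mathbb P_0|^2\,d\mathbb P_0\le\exp(C\mathcal I)$, where $C$ may depend on $C_3$. With the minimum replaced by its first entry, this remains true when all signs are observed.*

*Proof.* Put $\kappa=n\theta^2\delta^r\|\phi\|_2^2/c_0$ and $\bar\kappa=n\theta^2w\delta^r$. Then $\kappa\le C\bar\kappa$ and $\min(m\bar\kappa,Km\bar\kappa^2)\le C\mathcal I$. In particular, $\kappa\le C$.

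Given the other batches, the signs in region $i$ are independent, with some means $t_b$. Let $\sigma,\sigma'$ be two conditionally independent copies of them. The second moment equals
$$\mathbb E\Big(1+\frac\kappa n\sum_b\sigma_b\sigma_b'\Big)^n\le\mathbb E\prod_b(\cosh\kappa+t_b^2\sinh\kappa),$$
where $b$ ranges over the boxes in region $i$. This is at most $e^{m\kappa}$, even if the signs are observed. It is also at most $e^{m\kappa^2/2}\,\mathbb E\prod_b(1+\kappa t_b^2)$.

Condition on which cells of the other batches fall in which boxes. This assignment is independent of the signs, because the bumps have integral zero. Given the assignment, the $t_b$ are independent. If box $b$ contains $n_b$ cells, with joint conditional densities $F_\pm$ under $\sigma_b=\pm1$, then
$$\mathbb E\,t_b^2=\int\frac{(F_+-F_-)^2}{2(F_++F_-)}\le\int\big(\sqrt{F_+}-\sqrt{F_-}\big)^2\le Cn_b\theta^2.$$
The sum $\sum_bn_b$ is binomial, with mean at most $CKnmw\delta^r$. Therefore
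$$\mathbb E\prod_b(1+\kappa t_b^2)\le\mathbb E\exp\Big(C\kappa\theta^2\sum_bn_b\Big)\le\exp(CKm\bar\kappa^2).$$
Taking the smaller of the two bounds proves the lemma. ∎

By the definition of $\varepsilon_1$, whenever $\delta^\beta\le\varepsilon_1$ we have
$$\mathcal I\le c_1^2\,w^{1+\rho}(\delta^\beta/\varepsilon_1)^2.\tag{8}$$

We must also exclude maps that mix the batches well by matching unrelated boxes.

**Lemma 6.** *Let $F=u+\theta\sum_b\sigma_b\varphi_b$ and $F'=u'+\theta\sum_b\sigma_b\varphi_b'$, where only the signs are random and $\theta\asymp\delta^\beta$. Suppose that $\varphi_b,\varphi_b'$ are bounded by 1 and supported in box $b$, and that the boxes are disjoint subsets of the unit ball with volume of order $w\delta^r$. Suppose also that, for all signs, $F$ and $F'$ are supported in the unit ball with $C^\beta$ norm at most $M$.*

*There is $\eta_0=\eta_0(r,\beta,s)>0$ such that, if $\delta$ is small and $w\le\delta^{-\eta_0}$, then with probability at least $1-\exp(-\delta^{-\eta_0})$,*
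$$\|F-h\#F'\|_1\ge\frac\theta2\sum_b\|\varphi_b-h\#\varphi_b'\|_1-\theta\delta^{\eta_0}\quad\text{for all }h\in\mathcal G(L').$$

*Proof.* Fix $h$ and put $d_b=\varphi_b-h\#\varphi_b'$. Averaging over a single sign shows that $\mathbb E|F-h\#F'|\ge\theta\max_b|d_b|$ pointwise. At each point, at most two of the $d_b$ are nonzero. Hence
$$\mathbb E\|F-h\#F'\|_1\ge\frac\theta2\sum_b\|d_b\|_1.$$
Changing one sign changes the norm by at most $C\theta w\delta^r$, and there are at most $C/(w\delta^r)$ signs. By the bounded differences inequality, a downward deviation of $\theta\delta^{\eta_0}/2$ has probability at most $\exp(-c\delta^{3\eta_0-r})$.

Take a $v$-net of $\mathcal G(L')$ on the ball of radius 2, with $v^{\gamma/s}=c\theta\delta^{\eta_0}$. Apply the sup-norm bound of Lemma 1 to $F'$ and to each $\theta\varphi_b'$. The relevant supports have bounded total volume. For small $c$, rounding $h$ therefore changes each side of the claimed inequality by at most $\theta\delta^{\eta_0}/4$.

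The net has log-cardinality at most $C\delta^{-(\beta+\eta_0)r/\gamma}$. By (A1), $\gamma>\beta$. We can thus choose $\eta_0$ so that both $(\beta+\eta_0)r/\gamma$ and $\eta_0$ are less than $r-3\eta_0$. A union bound completes the proof. ∎

### A.4 Proof of the lower bound in Theorem 1

Fix $k\ne l$. It suffices to bound $\mathbb E\|p_k-\tilde h\#p_l\|_1$ from below for every $\mathcal G(L')$-valued estimator $\tilde h$, under a prior on $\mathcal A$ that does not depend on the pair.

**The rate $\varepsilon_1$.** Take $w=1$ and $\delta^\beta=\varepsilon_1$. Let $\psi^0\ne0$ be fixed, and let $\psi^1$ be a translate along the first axis with disjoint support. Draw the labels independently and uniformly from $\{0,1\}$. By Lemma 5 and (8), for small $c_1$, changing one label changes the law of the data by at most $1/2$ in total variation.

Define
$$G_i=\sum_{b:\,i(b)=i}\|\psi_b^{z_{ki}}-\tilde h\#\psi_b^{z_{li}}\|_1.$$
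For any value of $\tilde h$, the values of $G_i$ at $z_{ki}=0$ and $z_{ki}=1$ sum to at least $m\delta^r\|\psi^0-\psi^1\|_1$. Le Cam's two-point bound, conditional on the other labels, gives $\mathbb EG_i\ge cm\delta^r$. Thus $\mathbb E\sum_iG_i\ge c$, while $\sum_iG_i\le C$ always. Applying Lemma 6 conditionally on the labels,
$$\mathbb E\|p_k-\tilde h\#p_l\|_1\ge c\theta-o(\theta)\ge c'\varepsilon_1.$$
If the template is given, use $\delta^\beta=n^{-\beta/(2\beta+\rho)}$ and the last assertion of Lemma 5.

**The rate $\varepsilon_2$.** Here we perturb the Jacobian, as in lower bounds for transport maps [11]. Use regions of side $\ell$, where now $\ell^{s-1}=\varepsilon_2$. Take a nonzero smooth $\zeta$ supported inside the centered unit cube and orthogonal to all polynomials of degree at most $\lceil s\rceil$. For small $c_2$ and $z_{ki}\in[0,1]$, the maps
$$g_k(x)=x+c_2\ell^s\sum_iz_{ki}\,\zeta\Big(\frac{x-x_i}\ell\Big)\mathbf e_1$$
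lie in $\mathcal G(2)$. They push the densities
$$p_k=f_0+c_0c_2\ell^{s-1}\sum_iz_{ki}\,\xi_i,\qquad\xi_i(x)=(\partial_1\zeta)\Big(\frac{x-x_i}\ell\Big),\tag{9}$$
to the known template $f_0$. These densities lie in $\mathcal P$ because $s-1>\beta$.

Draw the labels uniformly from $\{0,1\}$. Changing one label has Kullback–Leibler divergence at most $Cc_2^2n\ell^{2s-2+r}=Cc_2^2$. Given the labels of the other batches, $\tilde h\#p_l$ is an estimator of $p_k$. Summing the two-point bound over regions, as in Assouad's lemma [17], shows that its $L^1$ risk is at least $c\ell^{s-1}=c\varepsilon_2$. ∎

### A.5 Proof of Theorem 2(ii)

We use moment matching, following [12, 13]. Given $t_0<\dots<t_{q+1}$, the divided-difference weights $\prod_{j\ne i}(t_i-t_j)^{-1}$ alternate in sign and annihilate polynomials of degree at most $q$. Their absolute values, normalized separately on the even and odd indices, define probability measures $\pi_0$ and $\pi_1$ with the same first $q$ moments.

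**Lemma 7.** *Let $z\mapsto\mathbb Q_z$ be a polynomial with values in complex measures, with $\|\mathbb Q_z\|_1\le2$ for all complex $|z|\le R$. Suppose that $\pi_0,\pi_1$ are supported in $[0,B]$ and have the same first $q$ moments, and that $R\ge2B$. Then*
$$\Big\|\int\mathbb Q_z\,d(\pi_0-\pi_1)(z)\Big\|_1\le8(B/R)^{q+1}.$$

*Proof.* By Cauchy's formula, the coefficient of $z^j$ has norm at most $2R^{-j}$. The terms with $j\le q$ cancel, and the rest are bounded by a geometric series. ∎

In each application below, $R\ge cn^\nu$ for a small $\nu>0$ chosen in terms of $\eta$. There are at most $n^{A+C}$ independent labels. We change their priors one at a time, conditioning on the others. If $q$ is a large enough constant, chosen after $\nu$, the two mixtures are then at total variation distance $o(1)$. It remains to show that the priors lie in the null and the alternative with probability $1-o(1)$. From now on, multiplicative constants may also depend on $q$.

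**The rate $\varepsilon_1$.** Take $w=n^\nu$ and $\delta^\beta=\varepsilon_1w^{-1-\rho}$. Then $n^{-C}\le\delta\le n^{-c}$, with exponents independent of $q$ and of $\nu\le1$. By (8), $\mathcal I\to0$.

Choose a smooth $\vartheta$ with $\vartheta(0)=1$ and $0\le\vartheta(t)\le(1-t^2)_+$. Choose a smooth $\chi$ supported in $[0,1]^{r-1}$, with integral zero, maximum 1 and minimum at least $-1/2$. For $z=0,\dots,q+1$, put
$$\psi^z(y)=\vartheta\Big(\frac{y_1-\pi z}w\Big)\cos(y_1)\,\chi(y_2,\dots,y_r)=(-1)^z\,\psi^0(y-\pi z\,\mathbf e_1).$$
Even labels give translates of $\psi^0$, and odd labels give translates of $-\psi^0$. Moreover, for $w\ge2$,
$$\max\psi^0=1,\qquad\min\psi^0\ge-1+w^{-2}.\tag{10}$$

Use the nodes $t_i=i$. Under the null, draw all labels from $\pi_0$, so that $p\in\mathcal A$. Under the alternative, draw the labels of the first $\lfloor K/2\rfloor$ batches from $\pi_1$ instead.

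*The mixtures are close.* Extend $z\mapsto\psi^z$ to complex $z$ by polynomial interpolation at the nodes. The $j$th finite difference in $z$ is $O(w^{-j})$, so Newton's formula gives $|\psi^z|\le C$ for $|z|\le w$. The extension is still supported in $\mathcal B$ and has integral zero. By Lemma 5 and the Cauchy–Schwarz inequality, Lemma 7 applies to $\mathbb Q_z=\mathbb P_{\psi^z}$ with $R=w$.

*The alternative is far from alignable.* Let $z$ be odd, $z'$ even, and $h\in\mathcal G(L')$. A change of variables gives
$$\|\psi_b^z-h\#\psi_b^{z'}\|_1=\delta^r\,\|\psi^0+\mathsf J\cdot(\psi^0\circ\bar h)\|_1.$$
Here $\bar h$ is a rescaled and recentered version of $h$, still $L'$-bi-Lipschitz, and $\mathsf J=|\det D\bar h|$.

The support of $\psi^0\circ\bar h$ has diameter and volume at most $Cw$. Replacing $\mathsf J$ by one of its values $\mathsf J_0$ on this support changes the last norm by at most $Cw(w\delta)^{\min(s-1,1)}$.

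The function $\psi^0+\mathsf J_0\,\psi^0\circ\bar h$ is $C$-Lipschitz, and by (10) it is at least $w^{-2}$ somewhere. Indeed, if $\mathsf J_0\le1$, evaluate it at a maximizer of $\psi^0$. Otherwise, evaluate it at the preimage of that maximizer under $\bar h$. Its $L^1$ norm is therefore at least $cw^{-2r-2}$, which dominates the replacement error when $\nu$ is small.

There are order $1/(w\delta^r)$ boxes. Apply Lemma 6 to every pair of batches with opposite parities, and take a union bound. For small $\nu$, with probability $1-o(1)$, all such pairs satisfy
$$\inf_h\|p_k-h\#p_l\|_1\ge c\theta w^{-2r-3}-\theta\delta^{\eta_0}\ge c'\theta w^{-2r-3}.$$
At least half of all pairs have opposite parities. Hence $\Delta(p)\ge c\,\varepsilon_1n^{-\nu(2r+4+\rho)}\ge2\varepsilon_1n^{-\eta}$ for small $\nu$ and large $n$.

**The rate $\varepsilon_2$.** Use (9) with $\ell^{s-1}=\varepsilon_2n^{-\nu}$. Take $q$ even, with $q+1$ nodes in $[0,1]$ and a last node $B>1$. Then $\pi_0$ is supported in $[0,1]$, and $\pi_1(\{B\})>0$.

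Draw the labels of the first $\lfloor K/2\rfloor$ batches from $\pi_0$ under the null and from $\pi_1$ under the alternative. Set all other labels to zero. All these densities lie in $\mathcal P$ for large $n$, and the null tuples are alignable.

As a function of one complex label $z$, the law of the data has squared $L^1$ norm at most $(1+C|z|^2\ell^{2s-2+r})^n$. Thus Lemma 7 applies with $R=cn^\nu$.

For $h\in\mathcal G(L')$, the density $h\#f_0$ is bounded in $C^{s-1}$. Taylor's formula and the vanishing moments of $\xi_i$ give $|\int\xi_i\,(h\#f_0)|\le C\ell^{s-1+r}$. On the other hand,
$$\int\xi_i\,p_k=c_0c_2\|\partial_1\zeta\|_2^2\,z_{ki}\,\ell^{s-1+r}.$$
If $B$ is a large enough constant, each region with $z_{ki}=B$ therefore contributes at least $c\ell^{s-1+r}$ to $\|p_k-h\#f_0\|_1$, for every $h$.

By Hoeffding's inequality, with probability $1-o(1)$, each of the first $\lfloor K/2\rfloor$ batches has a fixed positive fraction of such regions. Hence $\Delta(p)\ge c\,\varepsilon_2n^{-\nu}\ge2\varepsilon_2n^{-\eta}$ for $\nu<\eta$ and large $n$. ∎

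### A.6 Proof of Theorem 3(ii)

We give every batch a shared cluster and a smaller second cluster whose position prevents it from being aligned. Constants may now depend on $\tau$.

Choose an integer $d\ge2$ with $\tau/(1-1/d)<1/2$. Assign the batches cyclically to $d$ types. The fraction $\phi_K$ of pairs with different types is at least $1-1/d$.

Let $f_1$ be $f_0$ rescaled to a ball of small fixed radius $\varrho$. Fill a fixed fraction of the cube where $f_1$ is constant with boxes, taking $w=1$ and $\delta^\beta=n^{-\beta/(2\beta+r)-\nu}$, where $\nu=\eta/2$. Fix a nonzero smooth bump $\psi$ supported in $\mathcal B$, with integral zero and $|\psi|\le1$. Put $\theta=c_1\delta^\beta$ and $\Psi=\sum_b\|\psi_b\|_1\asymp1$. A batch $k$ of type $j$ has density
$$p_k=F_k+\mu f_1\big(\cdot-(4L')^{-j}\mathbf e_1\big),\qquad F_k=(1-\mu)f_1+\theta\sum_b\sigma_{kb}\sqrt{z_{kb}}\,\psi_b.$$
The signs are now independent across batches. These densities lie in $\mathcal P$ when $M$ is large in terms of $\varrho$.

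*The priors.* Use the nodes $t_0=0$, $t_1=t$, and $t_i=i/(q+1)$ for $i\ge2$. As $t\downarrow0$, the first two divided-difference weights have order $1/t$, and the others have order 1. Therefore
$$E_0:=\int\sqrt z\,d\pi_0\asymp t,\qquad E_1:=\int\sqrt z\,d\pi_1\asymp\sqrt t.$$
Fix $t$ so that $E_1\ge32E_0$. Draw all labels from $\pi_0$ under the null and from $\pi_1$ under the alternative. In both cases set
$$\mu=(\tau-2\theta\Psi E_0)/\phi_K,$$
which is positive and bounded away from $1/2$ for large $n$.

After averaging over $\sigma_{kb}$, the law of the data is a polynomial in $z_{kb}$. Its squared $L^1$ norm is at most $\exp(C|z_{kb}|n\theta^2\delta^r)$. Lemma 7 applies with $R=cn^\nu$, so the mixtures are at distance $o(1)$.

*The null.* By Hoeffding's inequality, with probability $1-o(1)$ every batch satisfies $\sum_b\sqrt{z_{kb}}\|\psi_b\|_1=\Psi(E_0+o(1))$. The analogous statement holds under the alternative with $E_1$. Using identity maps, under the null we obtain
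$$\Delta(p)\le\phi_K\mu+\theta\Psi(E_0+o(1))\le\tau.$$

*The alternative.* Consider batches $k,l$ of different types and any $h\in\mathcal G(L')$. Each density is supported in two balls of radius $\varrho$. The distances between the two centers differ across these batches by a factor of at least $4L'$. For small $\varrho$, the bi-Lipschitz property implies that at most one of the four pairs, consisting of a ball of $p_k$ and the image of a ball of $p_l$, can intersect.

If the intersecting pair is not the two central balls, or if no pair intersects, then $\mathrm{TV}(p_k,h\#p_l)\ge1-\mu\ge\mu+c$. Otherwise,
$$\mathrm{TV}(p_k,h\#p_l)=\mu+\tfrac12\|F_k-h\#F_l\|_1.$$
Apply Lemma 6 to the signs of batch $k$, with everything else fixed and $\varphi_b'=0$. With probability $1-o(1)$, for all such pairs and all $h$,
$$\|F_k-h\#F_l\|_1\ge\tfrac12\theta\Psi E_1-o(\theta).$$
Since $\phi_K\ge1/2$, it follows that
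$$\Delta(p)\ge\tau+\theta\Psi\big(E_1/8-2E_0\big)-o(\theta)\ge\tau+c\theta\ge\tau+n^{-\beta/(2\beta+r)-\eta}$$
for large $n$. This completes the proof. ∎
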